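\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{center}
{\LARGE\bf Gradient Support Projection Algorithm for\\[2mm]
Piecewise Quasiconvex Problems on\\[2mm] Finite Unions of Convex Sets}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $A$ be a matrix and $b$ a vector. Pan, Xiu and Zhou proved that their gradient support projection algorithm converges to a local minimizer of $\|Ax-b\|^2$ over the nonnegative $s$-sparse vectors, provided that $A$ is $s$-regular and the stepsize is small. We replace the feasible set by any finite union of closed convex sets, and let each set carry its own smooth quasiconvex objective. We also allow long trial steps, variable metrics and a nonmonotone line search. In this generality we prove a dichotomy. Either the iterates have finite length and converge to a stationary point, or they tend to infinity while the objective values tend to an unattained infimum of one of the pieces. If every piece has a minimizer, the length obeys a bound that does not depend on the shape or the conditioning of the pieces. If the pieces are pseudoconvex, the limit is a local minimizer. No coercivity, boundedness of the iterates or Kurdyka--{\L}ojasiewicz inequality is assumed. As applications, we treat sparse split feasibility problems with convex side constraints and nonconvex target sets, and we show that the original algorithm converges linearly for every $A$ and $b$, also with the normalized stepsize used in its implementation.
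\end{abstract}

\section{Introduction}

Our starting point is the least squares model for affine feasibility with sparsity and nonnegativity,
\begin{equation}\label{p}
\min~r(x):=\tfrac12\|Ax-b\|^2\qquad\textup{s.t.}\quad x\in S\cap\R^N_+,
\end{equation}
where $0\ne A\in\R^{M\times N}$, $b\in\R^M$, $S=\{x\in\R^N\mid\|x\|_0\le s\}$ and $\|\cdot\|$ is the Euclidean norm. Put $L_r=\lambda_{\max}(A^TA)$. Pan, Xiu and Zhou \cite{PXZ} introduced the gradient support projection algorithm (GSPA) for \eqref{p}. Their main theorem \cite[Theorem 4.2]{PXZ} says that GSPA converges to a local minimizer when the trial stepsize is below $1/L_r$ and $A$ is \emph{$s$-regular}, that is, every $s$ columns of $A$ are linearly independent. They named the split feasibility problem \cite{CE} with sparsity and further constraints as the next case to be treated.

We study all these problems through the model
\begin{equation}\label{g}
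\min~F(x):=\min\{f_i(x)\mid 1\le i\le m,\ x\in C_i\}\qquad\textup{s.t.}\quad x\in\Omega:=C_1\cup\dots\cup C_m,
\end{equation}
where each $C_i$ is closed and convex, and each $f_i$ is smooth and quasiconvex on $C_i$. The pairs $(C_i,f_i)$ are called the \emph{pieces}. Model \eqref{p} has one piece for each support of size $s$, and $f_i=r$ on all of them. In general $F$ is nonconvex and may be discontinuous, and the sets $C_i$ may be curved and may meet tangentially. Convex side constraints, overlapping group sparsity, $l_0$ penalties and trimmed losses all fit into \eqref{g}.

Convergence of the whole sequence has been approached in three ways. The first uses the matrix. Rank conditions on $A$ appear in the work of Blumensath and Davies \cite{BD08,BD10} on iterative hard thresholding and in that of Beck and Eldar \cite{BE}. The extension of GSPA to nonlinear objectives in \cite{PZXQ} relies on restricted strong convexity.

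The second uses the Kurdyka--{\L}ojasiewicz (KL) inequality. Attouch, Bolte and Svaiter \cite{ABS} proved that a descent sequence of a KL function has finite length once it has a suitable accumulation point. Linear rates for sparse least squares models follow from \cite{LP}, and nonmonotone line searches are treated in \cite{QP,QTPQ}. This theory does not supply the accumulation point. It also does not cover all convex pieces, since a smooth convex function can violate the KL inequality \cite{BDLM}. Without that inequality, Lu \cite{Lu} and Olikier and Waldspurger \cite{OW} describe the accumulation points of nonmonotone projected gradient methods.

The third uses the convexity of the pieces, and it is the closest to our work. For minima of finitely many convex functions, Dao and Tam \cite{DT} proved local convergence of forward--backward splitting near strong fixed points. Alcantara and Lee \cite{AL} obtained global convergence for level-bounded objectives, assuming that the iteration map is single-valued, with branches calm with constant at most one, at an accumulation point. For sparse affine feasibility their hypothesis on $A$ is again $s$-regularity. For a single piece, Wang and Xiu \cite{WX} proved convergence of the gradient projection method under generalized convexity. For a single convex piece, B\"ohm and Daniilidis \cite{BoD} bounded the length of the proximal gradient sequence by using the theory of self-contracted curves \cite{MP,DDDL}. Self-contractedness is lost once the iterates switch between pieces or take long steps.

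We proceed as follows. First, we bound the sum of the distances from the points of an \emph{arbitrary} path to the convex hulls of their successors by a sublinear power of the length of the path. Because the bound is sublinear, it can be added over the pieces, however often the path switches between them. Second, we deduce the main result, Theorem \ref{main}. It applies to a nonmonotone, variable metric form of GSPA for \eqref{g}, and shows that the only possible failure of convergence is escape to infinity along a piece without a minimizer. Third, we return to \eqref{p} and to the split feasibility problem. In particular, we remove $s$-regularity from the theorem of \cite{PXZ}, enlarge its stepsize range to the sharp range $(0,2/L_r)$, and cover the normalized stepsize.

The length estimates are proved in Section 2. Section 3 contains the algorithm and the main theorem, and Section 4 applies them to \eqref{p} and to split feasibility. Section 5 examines the hypotheses through examples, and Section 6 concludes.

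\section{Length Estimates for Nonlinear Case}

The following assumption is in force whenever we speak of model \eqref{g}.

\begin{assumption}\label{ass}
Each $C_i\subseteq\R^N$ is nonempty, closed and convex, and has dimension at most $n$, where $n\ge1$. Each $f_i:\R^N\to\R$ has an $L$-Lipschitz gradient, where $L>0$. Each $f_i$ is quasiconvex on $C_i$, that is, all the sets $\{x\in C_i\mid f_i(x)\le c\}$ are convex.
\end{assumption}

We will use the standard consequence
\begin{equation}\label{taylor}
|f_i(z)-f_i(x)-\langle\nabla f_i(x),z-x\rangle|\le\tfrac L2\|z-x\|^2 .
\end{equation}

\subsection{Paths and Convex Hulls}

The idea of measuring a path by the convex hulls of its tails is due to Manselli and Pucci \cite{MP}. Their argument needs an angle condition, which is not available here. We work instead with the following lemma on affine functions, whose form permits induction on the dimension.

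\begin{lemma}\label{affine}
Let $n\ge0$ and $U=[-1,1]^n$. Let $\psi:U\to\R$ be convex, and let $\varphi_0,\dots,\varphi_q$ be affine functions with gradients $y_0,\dots,y_q$. Put $h_j=\max\{\psi,\varphi_j,\dots,\varphi_q\}$ and $h_{q+1}=\psi$. Suppose that $u_j\in U$ and $\rho_j,H,\Lambda\ge0$ satisfy
\[
\rho_j\le(\varphi_j-h_{j+1})(u_j),\qquad \varphi_j\le\psi+H\ \text{ on }U\qquad(0\le j\le q),\qquad
\sum_{j<q}\|y_{j+1}-y_j\|_1\le\Lambda .
\]
Then $\sum_j\rho_j\le G_n$, where $G_0=H$ and $G_n=10n\,H^{2^{-n}}(H+\Lambda)^{1-2^{-n}}$ for $n\ge1$.
\end{lemma}

\begin{proof}
If $H=0$, then all $\rho_j$ vanish, so let $H>0$. For $n=0$ the functions are numbers with $\rho_j\le\varphi_j-\varphi_{j+1}$ for $j<q$ and $\rho_q\le\varphi_q-\psi$. Hence $\sum_j\rho_j\le\varphi_0-\psi\le H$.

Let $n\ge1$, assume the lemma for $n-1$, and fix an integer $t\ge1$. Cut $U$ into $t^n$ closed cubes of side $2/t$. The cuts are made along $n(t-1)$ \emph{walls}, each of which is a copy of $[-1,1]^{n-1}$ obtained by fixing one coordinate. Assign to each index $j$ a cube containing $u_j$. Split $0,\dots,q$ into \emph{runs}, the maximal intervals of indices that are assigned the same cube. Put $\eta_j=\frac2t\|y_{j+1}-y_j\|_1$ for $j<q$, and $\eta_q=0$. On each cube, $\varphi_j-\varphi_{j+1}$ varies by at most $\eta_j$.

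Consider a run $k,\dots,l$ with cube $U'$. We claim that there is $w\in U'$ with
\begin{equation}\label{exit}
\rho_l\le(\varphi_l-h_{l+1})(w)+\eta_l,
\end{equation}
and that $w$ can be taken on a wall if $l<q$. For $l=q$, take $w=u_q$. For $l<q$, let $w$ be the last point of the segment from $u_l$ to $u_{l+1}$ that lies in $U'$. This point also lies in another closed cube, hence on a wall. The function $g=h_{l+1}-\varphi_{l+1}$ is convex and nonnegative, and it vanishes at $u_{l+1}$ because $\rho_{l+1}\ge0$. Therefore $g(w)\le g(u_l)$, and
\[
(\varphi_l-h_{l+1})(w)=(\varphi_l-\varphi_{l+1})(w)-g(w)\ge(\varphi_l-\varphi_{l+1})(u_l)-\eta_l-g(u_l)\ge\rho_l-\eta_l .
\]
This proves \eqref{exit}. For $k\le j<l$ we have $\rho_j\le(\varphi_j-\varphi_{j+1})(u_j)\le(\varphi_j-\varphi_{j+1})(w)+\eta_j$. Adding these inequalities to \eqref{exit} gives
\begin{equation}\label{run}
\sum_{j=k}^l\rho_j\le\rho'+\sum_{j=k}^l\eta_j,\qquad\text{where }\rho':=(\varphi_k-h_{l+1})(w).
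\end{equation}

For the last run, $\rho'\le H$. Attach every other run with $\rho'>0$ to one wall containing its point $w$. Fix a wall, and list the triples $(\varphi_k,w,\rho')$ of the runs attached to it in their natural order. After restriction to the wall, these triples and $\psi$ satisfy the hypotheses of the lemma in dimension $n-1$, with the same $H$ and $\Lambda$. Indeed, $h_{l+1}$ dominates $\psi$ and the first function of every later run. Also, passing to a subsequence of the $y_j$ and deleting a coordinate cannot increase the $l_1$-length. So the numbers $\rho'$ attached to one wall add up to at most $G_{n-1}$. Summing \eqref{run} over all runs yields
\[
\sum_j\rho_j\le H+\frac{2\Lambda}{t}+n(t-1)G_{n-1}.
\]
Take $t=\lceil\tau\rceil$ with $\tau^2=2(H+\Lambda)/(nG_{n-1})$. Then the right side is at most
\[
H+\sqrt{8n(H+\Lambda)G_{n-1}}\le\big(1+\sqrt{80}\,n\big)H^{2^{-n}}(H+\Lambda)^{1-2^{-n}}\le G_n.\qedhere
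\]
\end{proof}

\begin{pro}\label{hull}
Let a nonempty convex set $E$ and points $y_0,\dots,y_q$ lie in an affine subspace of dimension at most $n$, where $n\ge1$. Suppose that $\dist(y_j,E)\le H$ for all $j$ and $\sum_{j<q}\|y_{j+1}-y_j\|\le\Lambda$. Then, with $\kappa=2^{-n}$,
\[
\sum_{j=0}^q\dist\big(y_j,\conv(E\cup\{y_{j+1},\dots,y_q\})\big)\le10\,n^{3/2}H^\kappa(H+\Lambda)^{1-\kappa}.
\]
\end{pro}

\begin{proof}
We may work in $\R^n$. Let $E_j$ be the closed convex hull of $E\cup\{y_{j+1},\dots,y_q\}$, and let $\rho_j=\dist(y_j,E_j)$. Put $u_j=(y_j-P_{E_j}(y_j))/\rho_j$ if $\rho_j>0$, and $u_j=0$ otherwise. Then $u_j\in[-1,1]^n$, and $\langle u_j,y_j-z\rangle\ge\rho_j$ for all $z\in E_j$.

Let $\pi_j$ be the projection of $y_j$ onto the closure of $E$. Define $\varphi_j(u)=\langle u,y_j\rangle$ and $\psi(u)=\max_l\langle u,\pi_l\rangle$. Since all $\pi_l$ lie in $E_j$, we have $\rho_j\le(\varphi_j-h_{j+1})(u_j)$. On the cube, $\varphi_j-\psi\le\|y_j-\pi_j\|_1\le\sqrt n\,H$. Now apply Lemma \ref{affine} with $\sqrt n\,H$ and $\sqrt n\,\Lambda$.
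\end{proof}

\subsection{Descent Sequences}

The next definition adapts the sufficient decrease and relative error conditions of \cite{ABS} to several pieces and to the nonmonotone rule of Grippo, Lampariello and Lucidi \cite{GLL}. It puts no restriction on the order in which the pieces are visited.

\begin{definition}\label{descent}
Let $p\ge0$ be an integer, $a>0$ and $\theta\ge\max\{1,L/a\}$. For $k\ge0$, let $x^k\in C_{i_k}$ and $\delta_k\ge\|x^{k+1}-x^k\|$. We call $i_k$ the \emph{label} of $x^k$, and we put
\[
v_k=f_{i_k}(x^k),\qquad V_k=\max\{v_{k-p},\dots,v_k\},
\]
where $v_{-p},\dots,v_{-1}$ are given numbers. We say that $\{x^k\}$ is a \emph{descent sequence} if, for all $k\ge0$,
\begin{align}
v_{k+1}&\le V_k-a\delta_k^2,\tag{D1}\label{D1}\\
v_{k+1}&\le v_k+a\theta\delta_k^2,\tag{D2}\label{D2}\\
\langle\nabla f_{i_{k+1}}(x^{k+1}),z-x^{k+1}\rangle&\ge-a\theta\delta_k\|z-x^{k+1}\|\qquad\forall\,z\in C_{i_{k+1}}.\tag{D3}\label{D3}
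\end{align}
\end{definition}

By \eqref{D1}, $V_k$ is nonincreasing. Let $v_\infty\in[-\infty,\infty)$ be its limit. Put
\[
W_j=V_{j(p+1)}\ \ (j\ge0),\qquad W_{-2}=W_{-1}=W_0,\qquad e_j=\sqrt{(W_j-W_{j+1})/a}\ \ (j\ge-2).
\]
Let $k_0=0$. For $j\ge1$, choose $k_j$ with $(j-1)(p+1)<k_j\le j(p+1)$ and $v_{k_j}=W_j$. Then $1\le k_{j+1}-k_j\le2p+1$. The following lemma is a quantitative form of the backward induction in \cite{GLL}; see also \cite{QP,QTPQ}.

\begin{lemma}\label{block}
Let $\gamma=(1+\theta)^p$. Every descent sequence satisfies $v_k\to v_\infty$ and
\begin{equation}\label{de}
\delta_k\le\gamma(e_{j-1}+e_j)\qquad(k_j\le k<k_{j+1}).
\end{equation}
\end{lemma}

\begin{proof}
Fix $j\ge0$. For $k_j\le k\le k_{j+1}$ we have $v_k\le V_k\le W_{j-1}$, so $t_k:=(W_{j-1}-v_k)/a\ge0$. If $k<k_{j+1}$, then \eqref{D1} gives $\delta_k^2\le t_{k+1}$, and \eqref{D2} gives $t_k\le t_{k+1}+\theta\delta_k^2\le(1+\theta)t_{k+1}$. Since $t_{k_{j+1}}=e_{j-1}^2+e_j^2$, it follows that
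\[
t_k\le(1+\theta)^{k_{j+1}-k}(e_{j-1}^2+e_j^2).
\]
In particular $\delta_k^2\le t_{k+1}\le(1+\theta)^{2p}(e_{j-1}^2+e_j^2)$, which gives \eqref{de}. If $v_\infty$ is finite, then $e_j\to0$, and the bound on $t_k$ shows that $v_k\to v_\infty$. If $v_\infty=-\infty$, use $v_k\le V_k$.
\end{proof}

\begin{theorem}\label{length}
Let $\{x^k\}$ be a descent sequence. Suppose that for each $i$ there is $z_i\in C_i$ such that
\begin{equation}\label{anchor}
f_i(z_i)\le v_k\qquad\text{whenever }i_k=i.
\end{equation}
Then $v_\infty$ is finite, and there is a constant $K$, depending only on $n,m,p,\theta$, such that
\[
\sum_{k=0}^\infty\delta_k\le KR,\qquad\text{where }R:=\max_i\|z_i-x^0\|+\sqrt{(V_0-v_\infty)/a}.
\]
\end{theorem}

\begin{proof}
By \eqref{anchor}, $v_\infty\ge\min_if_i(z_i)$. We have $e_j\le R$ for all $j$, so by \eqref{de} we may assume $R>0$. Put $y_j=x^{k_j}$, and write $c(j)=i_{k_j}$ for its label. Define
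\[
E^i_j=\conv\big(\{z_i\}\cup\{y_l\mid l>j,\ c(l)=i\}\big)\subseteq C_i,\qquad
\rho_j=\dist\big(y_j,E_j^{c(j)}\big),\qquad\lambda_j=\sum_{k<k_j}\delta_k .
\]
With $\gamma_1=(2p+1)\gamma$, inequality \eqref{de} gives
\begin{equation}\label{jump}
\lambda_{j+1}-\lambda_j\le\gamma_1(e_{j-1}+e_j)\le2\gamma_1R .
\end{equation}

\emph{Step 1. We bound $e_j$ in terms of $\rho_j$.} Call $j$ \emph{regular} if $j\ge1$ and $c(l)=c(j)$ for some $l>j$. At most $m+1$ indices are not regular. Let $j$ be regular and $i=c(j)$. Every $y_l$ with $l>j$ and $c(l)=i$ satisfies $f_i(z_i)\le f_i(y_l)=W_l\le W_{j+1}$. By quasiconvexity, $f_i\le W_{j+1}$ on $E^i_j$. For $z\in E^i_j$, inequalities \eqref{taylor} and \eqref{D3}, together with $L\le a\theta$, now give
\[
W_{j+1}\ge f_i(z)\ge W_j-a\theta\big(\delta_{k_j-1}\|z-y_j\|+\|z-y_j\|^2\big).
\]
Let $\|z-y_j\|$ tend to $\rho_j$, and use \eqref{de}. We obtain
\[
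e_j^2\le\theta\gamma(e_{j-2}+e_{j-1})\rho_j+\theta\rho_j^2\le\Big(\tfrac14(e_{j-2}+e_{j-1})+2\theta\gamma\rho_j\Big)^2 .
\]
Thus
\begin{equation}\label{rec}
e_j\le\tfrac14(e_{j-2}+e_{j-1})+2\theta\gamma\rho_j\qquad\text{for regular }j.
\end{equation}

\emph{Step 2. We bound the length of a finite stretch.} For $J=\{j_1,\dots,j_2\}$ with $0\le j_1\le j_2$, put
\[
\Lambda_J=\lambda_{j_2+1}-\lambda_{j_1},\qquad H_J=\max_{j\in J}\dist\big(y_j,E^{c(j)}_{j_2}\big).
\]
Sum \eqref{rec} over the regular $j\in J$. Use $e_j\le R$ for the other $j\in J$ and for $j=j_1-2,\,j_1-1$. This gives
\[
\sum_{J}e_j\le\tfrac14\Big(2\sum_Je_j+3R\Big)+2\theta\gamma\sum_J\rho_j+(m+1)R,
\]
so $\sum_Je_j\le4\theta\gamma\sum_J\rho_j+(2m+4)R$. By \eqref{jump},
\[
\Lambda_J\le\gamma_1\Big(2\sum_Je_j+R\Big)\le K_1\Big(R+\sum_J\rho_j\Big),\qquad K_1:=\gamma_1(8\theta\gamma+4m+9).
\]
For each label $i$, the points $y_j$ with $j\in J$ and $c(j)=i$ form a path in $C_i$ of length at most $\Lambda_J$. Apply Proposition \ref{hull} to this path with $E=E^i_{j_2}$. The distances in the proposition are exactly the numbers $\rho_j$. Adding over the labels, we find
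\[
\Lambda_J\le K_1R+10\,mn^{3/2}K_1H_J^\kappa(H_J+\Lambda_J)^{1-\kappa}.
\]
If $\Lambda_J>\max\{H_J,2K_1R\}$, this implies $\Lambda_J^\kappa\le40\,mn^{3/2}K_1H_J^\kappa$. Hence in all cases
\begin{equation}\label{window}
\Lambda_J\le K_2(R+H_J),\qquad K_2:=(40\,mn^{3/2}K_1)^{2^n}.
\end{equation}

\emph{Step 3. We bound the number of times the length can double.} Put $R_t=2^t(4\gamma_1+2K_2)R$, and suppose that $\sum_k\delta_k>R_T$ for an integer $T\ge1$. For $0\le t<T$, let $J_t=\{j\mid R_t\le\lambda_j<R_{t+1}\}$. By \eqref{jump} and $\lambda_0=0$, this is a nonempty finite interval, and $\Lambda_{J_t}\ge R_t-2\gamma_1R$. Then \eqref{window} gives $H_{J_t}\ge R_t/(2K_2)$. So there is $j(t)\in J_t$, with label $i$ say, such that
\begin{equation}\label{far}
\dist\big(y_{j(t)},E^i_{\max J_t}\big)\ge R_t/(2K_2).
\end{equation}
Put $w_t=(y_{j(t)}-z_i)/R_t$. This vector lies in the linear space parallel to the affine hull of $C_i$. Since $\|y_{j(t)}-x^0\|\le\lambda_{j(t)}<2R_t$, we have $\|w_t\|\le3$.

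Suppose that $t<t'<T$ and that $j(t')$ also has label $i$. The point $z_i+R_tw_{t'}$ lies on the segment from $z_i$ to $y_{j(t')}$, and therefore in $E^i_{\max J_t}$. By \eqref{far}, $\|w_t-w_{t'}\|\ge1/(2K_2)$. By comparison of volumes, a ball of radius $3$ in dimension at most $n$ contains at most $(1+12K_2)^n$ points with these mutual distances. Hence $T\le m(1+12K_2)^n$. It follows that $\sum_k\delta_k\le R_T$ for $T=\lfloor m(1+12K_2)^n\rfloor+1$.
\end{proof}

Without hypothesis \eqref{anchor}, only one other behavior is possible.

\begin{theorem}\label{dich}
Every descent sequence satisfies exactly one of the following statements.

\textup{(a)} $\sum_k\delta_k<\infty$.

\textup{(b)} $\|x^k\|\to\infty$, and $v_\infty=\inf_{C_i}f_i$ for some $i$ for which this infimum is not attained.
\end{theorem}

\begin{proof}
The two statements exclude each other. Call a label $i$ \emph{good} if some $z_i\in C_i$ satisfies \eqref{anchor}, and \emph{bad} otherwise. If all labels are good, then (a) holds by Theorem \ref{length}.

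Suppose that $i$ is bad. For every $z\in C_i$ there is then $k$ with $i_k=i$ and $v_k<f_i(z)$. So $\inf_{C_i}f_i$ equals $\inf\{v_k\mid i_k=i\}$ and is not attained. Hence the label $i$ occurs infinitely often, and the infimum equals $v_\infty$ by Lemma \ref{block}. An accumulation point of the iterates with label $i$ would attain the infimum. Thus the iterates with bad labels form an infinite subsequence whose norms tend to infinity.

It remains to exclude that $\|x^k\|\le c$ for some $c$ and infinitely many $k$. In that case $v_\infty$ is finite, so $\{v_k\}$ is bounded and $\delta_k\to0$ by \eqref{D1}. Take such a $k$, large enough for $i_k$ to be good. Let $l+1$ be the first index after $k$ with a bad label. Add a piece consisting of the segment $C_{m+1}=[x^k,x^l]$ and the constant function $f_{m+1}\equiv v_l$. Continue $x^k,\dots,x^l$ by repeating $x^l$ forever, with label $m+1$ and $\delta=0$. With $v_{k-p},\dots,v_{k-1}$ as the given initial numbers, this is a descent sequence.

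The new sequence satisfies \eqref{anchor} with the points $z_i$ for the good labels, with any fixed $z_i\in C_i$ for the bad labels, and with $z_{m+1}=x^k$. The corresponding $R$ is bounded independently of $k$. By Theorem \ref{length}, so is $\|x^l-x^k\|$, and hence so is $\|x^{l+1}\|$. This is impossible, because $x^{l+1}$ has a bad label and $l\ge k$ is arbitrarily large.
\end{proof}

\section{Gradient Support Projection Algorithm}

Table \ref{alg} describes the piecewise form of the algorithm, which we call PGSPA. It is based on the models
\[
q^\alpha_{k,i}(z)=f_i(x^k)+\langle\nabla f_i(x^k),z-x^k\rangle+\frac1{2\alpha}\langle B_k(z-x^k),z-x^k\rangle .
\]
The numbers $v_k$ and $V_k$ are those of Definition \ref{descent}, with $v_{-p}=\dots=v_0$. We omit the stopping test.

\begin{table}[ht]
\caption{The steps of PGSPA.\label{alg}}\vspace{2mm}
\renewcommand{\arraystretch}{1.3}
\centering
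\begin{tabular}{lp{13cm}}\hline
\textbf{Step 0}&Choose $i_0$, $x^0\in C_{i_0}$, $0<\alpha_{\min}\le\alpha_{\max}$, $\beta,\sigma\in(0,1)$, $\mu\ge1$, $\varepsilon>0$ and an integer $p\ge0$. Let $k=0$.\\
\textbf{Step 1}&Choose a trial stepsize $\alpha_k^0\in[\alpha_{\min},\alpha_{\max}]$, a symmetric matrix $B_k$ with $I\preceq B_k\preceq\mu I$, and a set of labels $\mathcal I_k\supseteq\{i\mid\dist(x^k,C_i)\le\varepsilon,\ f_i(x^k)\le v_k+\varepsilon\}$.\\
\textbf{Step 2}&For $\alpha=\alpha_k^0,\,\alpha_k^0\beta,\,\alpha_k^0\beta^2,\dots$, compute a pair $(i,x)$ minimizing $q^\alpha_{k,i}(x)$ subject to $i\in\mathcal I_k$ and $x\in C_i$, until $f_i(x)\le V_k-\frac{\sigma}{2\alpha}\|x-x^k\|^2$.\\
\textbf{Step 3}&Put $(\alpha_k,i_{k+1},x^{k+1})=(\alpha,i,x)$, increase $k$ by one, and return to Step 1.\\\hline
\end{tabular}
\end{table}

\begin{remark}
Suppose that all $f_i$ equal one function $f$, that $B_k=I$, and that $\mathcal I_k=\{1,\dots,m\}$. Then Step 2 computes $x\in P_\Omega(x^k-\alpha\nabla f(x^k))$. We call this the \emph{projection case}. For \eqref{p} it is the support projection of \cite{PXZ}, which keeps the $s$ largest positive entries, or all positive entries if there are fewer. When the projection onto $\Omega$ is hard to compute, a smaller $\mathcal I_k$ confines the search to nearly active pieces. The bound $\alpha_{\max}$ is arbitrary and is not tied to $L$.
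\end{remark}

\begin{lemma}\label{step}
Let $0<\alpha\le\alpha_{\max}$, let $(i,x)$ be a minimizing pair in Step 2, and put $d=x-x^k$. Then
\begin{align}
f_i(x)&\le q^\alpha_{k,i}(x)-\tfrac12\big(\tfrac1\alpha-L\big)\|d\|^2\le v_k-\tfrac12\big(\tfrac1\alpha-L\big)\|d\|^2,\label{dec}\\
\langle\nabla f_i(x),z-x\rangle&\ge-\big(L+\tfrac\mu\alpha\big)\|d\|\,\|z-x\|\qquad\forall\,z\in C_i.\label{err}
\end{align}
Step 2 ends with $\alpha_k\ge\alpha_*:=\min\{\alpha_{\min},\beta(1-\sigma)/L\}$, and $\{x^k\}$ is a descent sequence with
\[
\delta_k=\frac{\alpha_{\max}}{\alpha_k}\|x^{k+1}-x^k\|,\qquad a=\frac{\sigma\alpha_*}{2\alpha_{\max}^2},\qquad a\theta=L+\frac{\mu}{\alpha_{\max}} .
\]
\end{lemma}

\begin{proof}
The first inequality in \eqref{dec} follows from \eqref{taylor} and $B_k\succeq I$. The second holds because $i_k\in\mathcal I_k$ and $q^\alpha_{k,i_k}(x^k)=v_k$. Since $x$ minimizes $q^\alpha_{k,i}$ on the convex set $C_i$, we have $\langle\nabla f_i(x^k)+B_kd/\alpha,z-x\rangle\ge0$ for $z\in C_i$. With the Lipschitz property this gives \eqref{err}.

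By \eqref{dec}, every $\alpha\le(1-\sigma)/L$ passes the test, so $\alpha_k\ge\alpha_*$. The test then gives \eqref{D1}, while \eqref{dec} gives \eqref{D2} and \eqref{err} gives \eqref{D3}. Finally, $a\theta\ge L$ and $a\theta\ge1/\alpha_{\max}\ge a$.
\end{proof}

A piece $i$ is \emph{active} at $x$ if $x\in C_i$ and $f_i(x)=F(x)$. The function $f_i$ is \emph{pseudoconvex} on $C_i$ if, for $x,z\in C_i$, the inequality $\langle\nabla f_i(x),z-x\rangle\ge0$ implies $f_i(z)\ge f_i(x)$. Convex functions have this property. We write $X_i$ for the set of minimizers of $f_i$ on $C_i$. Our main result is the following.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and let $\{x^k\}$ be generated by PGSPA.

\textup{(i)} Either $\sum_k\|x^{k+1}-x^k\|<\infty$, so that $\{x^k\}$ converges, or $\|x^k\|\to\infty$ and $v_k\to\inf_{C_i}f_i$ for some $i$ with $X_i=\emptyset$.

\textup{(ii)} If all $X_i$ are nonempty, then $\{x^k\}$ converges, and
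\[
\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le K\Big(\max_i\dist(x^0,X_i)+\sqrt{\alpha_{\max}(v_0-\min\nolimits_\Omega F)}\Big).
\]
Here $K$ depends only on $n$, $m$, $p$, $\mu$, $\beta$, $\sigma$, $L\alpha_{\max}$ and $\alpha_{\max}/\alpha_{\min}$.

\textup{(iii)} If $x^k\to x^*$, then $v_k\to F(x^*)$, and every piece $i$ that is active at $x^*$ satisfies
\begin{equation}\label{stat}
\langle\nabla f_i(x^*),z-x^*\rangle\ge0\qquad\forall\,z\in C_i .
\end{equation}
If each $f_i$ is pseudoconvex on $C_i$, then $x^*$ is a local minimizer of \eqref{g}. In the projection case, $x^*$ is $\alpha_*$-stationary, that is, $x^*\in P_\Omega(x^*-\alpha_*\nabla f(x^*))$.
\end{theorem}

\begin{proof}
(i) Combine Lemma \ref{step} with Lemma \ref{block} and Theorem \ref{dich}.

(ii) Apply Theorem \ref{length} with $z_i$ the point of $X_i$ nearest to $x^0$. We have $V_0=v_0$ and $v_\infty\ge\min_\Omega F$. By Lemma \ref{step}, both $\theta$ and $a\alpha_{\max}$ depend only on the listed quantities.

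(iii) A label $i$ that occurs infinitely often satisfies $x^*\in C_i$ and $f_i(x^*)=v_\infty$. Hence $F(x^*)\le v_\infty$. It follows that every piece $j$ active at $x^*$ belongs to $\mathcal I_k$ for large $k$. For $z\in C_j$, inequality \eqref{dec} and the minimality in Step 2 then give
\[
v_{k+1}\le q^{\alpha_k}_{k,j}(z)+\tfrac L2\|x^{k+1}-x^k\|^2 .
\]
Using $B_k\preceq\mu I$ and $\alpha_k\ge\alpha_*$, we obtain in the limit
\begin{equation}\label{lim}
v_\infty\le f_j(x^*)+\langle\nabla f_j(x^*),z-x^*\rangle+\frac{\mu}{2\alpha_*}\|z-x^*\|^2\qquad\forall\,z\in C_j .
\end{equation}
The choice $z=x^*$ shows that $v_\infty=F(x^*)$. Replacing $z$ by $x^*+t(z-x^*)$, dividing by $t$ and letting $t\downarrow0$ gives \eqref{stat}.

Under pseudoconvexity, \eqref{stat} gives $f_j\ge F(x^*)$ on $C_j$ for every active $j$. If $j$ is not active, then either $C_j$ misses a neighborhood of $x^*$, or $f_j>F(x^*)$ near $x^*$. So $x^*$ is a local minimizer.

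In the projection case, \eqref{lim} holds for all $j$ with $\mu=1$. Thus $2\alpha_*\langle\nabla f(x^*),z-x^*\rangle+\|z-x^*\|^2\ge0$ for all $z\in\Omega$, which is the asserted inclusion.
\end{proof}

For convex pieces we also obtain rates. Once convergence is known, they follow by classical arguments; the linear rate uses the error bound method of Luo and Tseng \cite{LT}. We need Hoffman's theorem \cite{Hof}: for every nonempty polyhedron $X=\{z\mid Gz\le g\}$ there is $c$ such that $\dist(x,X)\le c\|(Gx-g)_+\|$ for all $x$.

\begin{theorem}\label{rate}
Let $\{x^k\}$ be a descent sequence, for instance one generated by PGSPA.

\textup{(i)} If each $f_i$ is convex on $C_i$ and each $X_i$ is nonempty, then $v_k-v_\infty=o(1/k)$.

\textup{(ii)} If each $C_i$ is a polyhedron and $f_i(x)=\frac12\|A_ix-b_i\|^2+c_i$, with arbitrary $A_i,b_i,c_i$, then $\sum_k\delta_k<\infty$ and $\{x^k\}$ converges R-linearly.
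\end{theorem}

\begin{proof}
In (ii) the set $A_iC_i$ is a polyhedron, hence closed, so $X_i\ne\emptyset$. In both parts, Theorem \ref{length} therefore gives $\sum_k\delta_k<\infty$ and $x^k\to x^*$. If a label $i$ occurs infinitely often, then passing to the limit in \eqref{D3} shows that $x^*\in X_i$, and $f_i(x^*)=v_\infty$. Only such labels occur for large $k$. Put $\omega_j=W_j-v_\infty$. For large $k$ we thus have
\begin{equation}\label{om}
0\le v_k-v_\infty\le\omega_{\lfloor k/(p+1)\rfloor},\qquad a\delta_k^2\le\omega_{\lfloor k/(p+1)\rfloor}.
\end{equation}
We may assume that all $\omega_j$ are positive. Let $j$ be large, $k+1=k_j$ and $i=i_{k_j}$. Convexity and \eqref{D3} give $\omega_j\le a\theta\delta_k\dist(x^{k_j},X_i)$, and \eqref{D1} gives $a\delta_k^2\le\omega_{j-1}-\omega_j$. Hence
\begin{equation}\label{xi}
\omega_j^2\le\xi_j(\omega_{j-1}-\omega_j),\qquad\text{where }\xi_j:=a\theta^2\dist^2(x^{k_j},X_i)\to0 .
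\end{equation}

(i) The difference $1/\omega_j-1/\omega_{j-1}$ is at least $1/(2\xi_j)$ if $\omega_{j-1}\le2\omega_j$, and at least $1/(2\omega_j)$ otherwise. So it tends to infinity, and $j\omega_j\to0$. Now use \eqref{om}.

(ii) For $x\in C_i$, the optimality of $x^*$ gives $f_i(x)-v_\infty\ge\frac12\|A_i(x-x^*)\|^2$. Hence $X_i=\{z\in C_i\mid A_iz=A_ix^*\}$, and Hoffman's theorem yields $\xi_j\le c\,\omega_j$ for some constant $c$. By \eqref{xi}, $\omega_j\le\frac c{1+c}\omega_{j-1}$ for large $j$. By \eqref{om}, $\delta_k$ decays geometrically, and so does $\|x^k-x^*\|\le\sum_{l\ge k}\delta_l$.
\end{proof}

\begin{remark}
In contrast to the local theory of \cite{DT}, Theorem \ref{main} holds from every feasible starting point. The level-boundedness and single-valuedness required in \cite{AL} are not needed, and neither are the KL inequality and the accumulation point required in \cite{ABS,QP,QTPQ}. Part (ii) is an analogue, for $m$ quasiconvex pieces, of the length bound in \cite{BoD}. The sets $C_i$ enter the constant $K$ only through their number and their dimension.
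\end{remark}

\section{Convergence for Model (\ref{p}) and Split Feasibility}

Model \eqref{p} has the pieces $C_\Gamma=\{x\ge0\mid\supp(x)\subseteq\Gamma\}$, $|\Gamma|=s$, with $f_\Gamma=r$, $n=s$ and $L=L_r$. The original GSPA has a different acceptance rule from PGSPA, so we recall it.

Let $x^0=0$, let $\Gamma^0$ be the support of a point of $P_{S\cap\R^N_+}(A^Tb)$, and let $\Gamma^k=\supp(x^k)$ for $k\ge1$. Write $x^k(\alpha)$ for a point of $P_{S\cap\R^N_+}(x^k-\alpha\nabla r(x^k))$. The next iterate is $x^{k+1}=x^k(\alpha_k)$. If the trial stepsize $\alpha_k^0$ gives $\supp(x^k(\alpha_k^0))=\Gamma^k$, then $\alpha_k=\alpha_k^0$ is accepted without a test. Otherwise $\alpha_k$ is the first of $\alpha_k^0\beta,\alpha_k^0\beta^2,\dots$ for which
\begin{equation}\label{armijo}
r(x^k(\alpha))\le r(x^k)-\frac{\sigma}{2\alpha^2}\|x^k(\alpha)-x^k\|^2 .
\end{equation}
The theory in \cite{PXZ} takes $\alpha_k^0=\alpha_0<1/L_r$. The experiments there use the normalized stepsize of \cite{BD10},
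\begin{equation}\label{norm}
\alpha_k^0=\|g^k\|^2/\|A_{\Gamma^k}g^k\|^2,\qquad g^k=A_{\Gamma^k}^T(Ax^k-b),
\end{equation}
which we read as $1/L_r$ when $g^k=0$. This stepsize is never below $1/L_r$, so that theory does not apply to it.

\begin{theorem}\label{orig}
Let $A\ne0$ and $b$ be arbitrary. The following sequences converge R-linearly to a local minimizer of \eqref{p}:

\textup{(i)} every sequence generated by PGSPA;

\textup{(ii)} every infinite sequence generated by GSPA with $\sigma>0$, $\beta\in(0,1)$, and either a constant trial stepsize $\alpha_0\in(0,2/L_r)$ or the trial stepsize \eqref{norm}.
\end{theorem}

\begin{proof}
Part (i) follows from Theorems \ref{main} and \ref{rate}. We prove (ii), writing $d^k=x^{k+1}-x^k$.

The vector $g^k$ lies in the range of $A_{\Gamma^k}^T$. So \eqref{norm} lies in $[1/L_r,1/\lambda]$, where $\lambda$ is the smallest positive eigenvalue among the finitely many matrices $A_\Gamma^TA_\Gamma$. In both cases, then, the trial stepsizes lie in an interval $[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$.

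Whenever $\supp(x^{k+1})=\Gamma^k$, the vector $d^k$ equals $-\alpha_kg^k$ on $\Gamma^k$ and vanishes elsewhere. Hence
\begin{equation}\label{same}
r(x^k)-r(x^{k+1})=\|d^k\|^2/\alpha_k-\tfrac12\|Ad^k\|^2 .
\end{equation}
For a step accepted without a test, this is at least $c\|d^k\|^2/\alpha_k$. Here $c=1-\alpha_0L_r/2$ for the constant stepsize, and $c=1/2$ for \eqref{norm}. All other steps satisfy \eqref{armijo}. Therefore \eqref{D1} and \eqref{D2} hold with
\[
p=0,\qquad\delta_k=\alpha_{\max}\|d^k\|/\alpha_k,\qquad a=\min\{c\alpha_{\min},\sigma/2\}/\alpha_{\max}^2 .
\]
Label each iterate by any piece containing it. Inequality \eqref{err} does not depend on the acceptance rule, so \eqref{D3} holds for a large enough $\theta$. By Theorem \ref{rate}(ii), $x^k$ converges R-linearly to a point $x^*$, and $\|d^k\|/\alpha_k\to0$.

Let $g=\nabla r(x^*)$. For $j\in\supp(x^{k+1})$ we have
\begin{equation}\label{small}
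|\nabla_jr(x^k)|=|d^k_j|/\alpha_k\le\|d^k\|/\alpha_k .
\end{equation}
So $g$ vanishes on $\supp(x^*)$. If $\|x^*\|_0=s$ or $g\ge0$, then $\langle g,z-x^*\rangle\ge0$ for all feasible $z$ near $x^*$, and $x^*$ is a local minimizer by convexity.

Suppose instead that $\|x^*\|_0<s$ and $g_j<0$ for some $j$, and let $k$ be large. By \eqref{small}, $j\notin\supp(x^{k+1})$, although the $j$th entry of $x^k-\alpha_k\nabla r(x^k)$ is at least $\alpha_k|g_j|/2$. Hence $x^{k+1}$ has exactly $s$ nonzero entries, each at least $\alpha_k|g_j|/2$. One of them lies outside $\supp(x^*)$, so $\alpha_k\to0$. An index in $\supp(x^{k+1})\setminus\supp(x^k)$ would give $\|d^k\|/\alpha_k\ge|g_j|/2$, so the support is eventually constant and \eqref{same} holds. Since $\alpha_k<\alpha_{\min}$, inequality \eqref{armijo} holds as well. Together they give $\sigma\|d^k\|^2\le2\alpha_k\|d^k\|^2$. Thus $d^k=0$ and $x^k=x^*$ for large $k$, which contradicts $\|x^k\|_0=s$.
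\end{proof}

\begin{remark}
Part (ii) presupposes that each search \eqref{armijo} terminates. This is guaranteed if $\sigma\le\frac\beta2\min\{\alpha_{\min},1/(2L_r)\}$. Indeed, the first tested $\alpha\le1/(2L_r)$ is then at least $2\sigma$, and it satisfies \eqref{armijo} by \eqref{dec}.
\end{remark}

We turn to the problem proposed at the end of \cite{PXZ}. Let $C\subseteq\R^N$ be closed and convex with $C\cap S\ne\emptyset$. Let $Q=Q_1\cup\dots\cup Q_l$, where the $Q_j\subseteq\R^M$ are nonempty, closed and convex. The sparse split feasibility problem asks for $x\in S\cap C$ with $Ax\in Q$, and it leads to the model
\begin{equation}\label{sfp}
\min~\tfrac12\dist^2(Ax,Q)\qquad\textup{s.t.}\quad x\in S\cap C .
\end{equation}
Its pieces consist of a nonempty set $C_\Gamma=\{x\in C\mid\supp(x)\subseteq\Gamma\}$, $|\Gamma|=s$, and one of the functions $\frac12\dist^2(Ax,Q_j)$. These functions are convex, and their gradients $A^T(Ax-P_{Q_j}(Ax))$ are $L_r$-Lipschitz.

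\begin{corollary}\label{split}
For every $A\ne0$, a sequence generated by PGSPA for \eqref{sfp} either has finite length and converges to a local minimizer, or satisfies $\|x^k\|\to\infty$. The first alternative always holds if $C$ is compact, or if $C$ is a polyhedron and each $Q_j$ is compact or a polyhedron.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main}. Under either additional hypothesis, each set $AC_\Gamma-Q_j$ is closed, so each piece has a minimizer.
\end{proof}

For example, $Q=\{y\mid\|y-b\|_0\le t\}$ gives sparse regression with $t$ outliers. For $b\ge0$, the set $Q=\{y\mid|y_j|=b_j\ \forall j\}$ gives sparse real phase retrieval. A compact convex $Q$ describes bounded noise of arbitrary convex shape.

\section{Examples}

We now show that the main hypotheses cannot be dropped.

\begin{example}[Escape to infinity]
Let $N=2$, $s=1$, $C=\R^2_+$, $A=I$ and $Q=\{y\mid y_2\ge e^{-y_1}\}$ in \eqref{sfp}. The point $(0,1)$ is a global minimizer. Run the projection case from $x^0=(1,0)$ with $\alpha_k^0=\sigma=1/2$. This stepsize is always accepted. At $x=(t,0)$ with $t\ge1$, the negative gradient $u=P_Q(x)-x$ satisfies $u_1>0$ and $\|u\|\le e^{-t}$. So the next iterate is $(t+u_1/2,0)$. A finite limit would have $u_1=0$, and therefore $\|x^k\|\to\infty$. Thus the second alternative in Theorem \ref{main}(i) occurs even for solvable problems.
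\end{example}

\begin{example}[Infinitely many pieces]
This is a discrete relative of the spiral examples in \cite{AMA}. For $l\ge0$, let level $l$ consist of the segment $[0,1]\times\{2^{-l}\}$, followed by a vertical segment down to height $2^{-l-1}$. Place the vertical segments alternately at $x_1=1$ and $x_1=0$, so that the levels form a zigzag path starting at $(0,1)$. Mark points $\pi_0,\pi_1,\dots$ along the path, with spacing $4^{-l-5}$ on level $l$. Let $C_i=\{\pi_i\}$ and $f_i\equiv h_i:=\sum_{j\ge i}\|\pi_{j+1}-\pi_j\|^2$. On level $l$ we have $\sqrt{2h_i}<2^{-l-3}$.

Run PGSPA from $\pi_0$ with $\alpha_k^0=1$, $B_k=I$ and all labels in $\mathcal I_k$. From $\pi_i$ it moves to a point $\pi_j$ minimizing $h_j+\frac12\|\pi_j-\pi_i\|^2$. The value for $j=i+1$ is below $h_i$. So a minimizer exists, and it satisfies $j>i$ and $\|\pi_j-\pi_i\|<2^{-l-3}$. The iterates therefore advance forever and visit every vertical segment. They are bounded and do not converge.
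\end{example}

\begin{example}[Pseudoconvexity]
The function $f(x)=-x^3/(1+x^2)$ has a Lipschitz derivative and is decreasing, hence quasiconvex. On $C_1=[0,1]$, the algorithm started at $0$ stays at $0$, which is not a local minimizer.
\end{example}

\begin{example}[The bound $2/L_r$]
Let
\[
A=\begin{pmatrix}1&0&0\\0&1/2&1/2\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix},\qquad s=1 .
\]
Then $A$ is $s$-regular and $L_r=1$. With $\alpha_0=2$ and $\beta=\sigma=1/4$, GSPA produces $x^k=(t_k,0,0)$, where $t_k=0,2,\frac32,\frac12,\frac32,\frac12,\dots$. So Theorem \ref{orig}(ii) fails at $\alpha_0=2/L_r$.
\end{example}

\section{Conclusion}

We have shown that gradient support projection converges with finite length on every problem made of finitely many smooth quasiconvex pieces that have minimizers. The result allows long trial steps, variable metrics and nonmonotone searches, and escape to infinity is the only alternative when a piece has no minimizer. The convergence theorem of \cite{PXZ} follows for all matrices, together with its extension to sparse split feasibility. The constant $K$ produced by our proof is very large, and we have not determined its true dependence on the number and the dimension of the pieces.

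\end{document}
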